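# Optimality and Failure of Look-Ahead Bayesian Experimental Design for Strongly Mixing, Partially Observed Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Bayesian experimental design (BED) for partially observed systems selects each design to maximize the expected information gain (EIG) of the next observation. We compare this rule and its multi-step versions with the best adaptive policy. We consider state-space models that are strongly mixing, smooth and identifiable, with a positive Lipschitz prior density on a convex body in $\mathbb R^d$.

The largest total EIG in $T$ steps is $\frac d2\log T+K+o(1)$, and we identify $K$. Receding-horizon design can miss even the leading term. For each $d\ge2$ we give one finite model in which, for *every* look-ahead depth, it learns nothing about $d-1$ of the parameters. In contrast, a geometrically distributed depth with mean $k\ge2$ loses at most $C/k$ nats in total as $T\to\infty$, where $C$ depends on the model. The order $1/k$ is sharp over a family of models with common constants.

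For finite design and observation sets and large $k$, the same guarantee is attained with $k^{O(1)}$ planning operations per step, given one-step EIGs and predictive probabilities of relative accuracy $k^{-3}$.

## 1 Introduction

An adaptive experiment is judged by how much it has revealed when it ends. In Bayesian experimental design (BED), this amount is the mutual information between the unknown parameters $\theta$ and all the collected data (Lindley, 1956). Maximizing it over policies is rarely feasible, so online methods maximize the expected information gain (EIG) of the next observation instead.

When each observation depends only on $\theta$ and the current design, this shortcut is justified. In smooth, identifiable models it is asymptotically as efficient as any other rule (Paninski, 2005; Kujala, 2016). Pérez-Vieites et al. (2025) carried it over to partially observed dynamical systems. Their method, BAD-PODS, estimates the one-step EIG with nested particle filters and is intended for long horizons.

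Their guarantee is that the EIG estimator is consistent at each fixed time. It leaves open whether the resulting *designs* are good. With a latent state, an observation can carry no information about $\theta$ and still be needed to interpret the next one. The usual remedy is to plan $k$ steps, execute the first, and plan again. One might expect this to be nearly optimal once $k$ exceeds the memory of the system. We show that this expectation is false, and that randomizing the depth repairs it.

**Contributions.** Our results concern strongly mixing, smooth and identifiable state-space models with a regular prior on a compact set (Assumptions 3.1–3.3). We prove:

1. an *expansion of the optimal total EIG* over all adaptive policies, with vanishing additive error;
2. the *failure of every fixed receding horizon* in a single finite model whose designs affect only the observations;
3. an asymptotic loss of at most $C/k$ nats for a *random horizon* of mean $k\ge2$, or for sufficiently long $k$-step plans that are carried out in full, with a matching worst-case lower bound; and
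4. an *algorithm* with the same guarantee for finite design and observation sets, which needs only sufficiently accurate one-step quantities at depth $O(\log k)$.

## 2 Background

### 2.1 State-Space Models (SSMs)

At time $t$ the experimenter chooses a design $\xi_t\in\Omega$, and the system generates
$$x_t\sim f(\cdot\mid x_{t-1},\theta,\xi_t),\qquad y_t\sim g(\cdot\mid x_t,\theta,\xi_t).$$
Only $y_t\in\mathcal Y$ is observed. The initial state is independent of $\theta\in\Theta\subset\mathbb R^d$. The history $h_t$ lists the pairs $(\xi_s,y_s)$ for $s\le t$. Integrating out the states gives the predictive density $p_\theta(y\mid h,\xi)$, whose posterior average is $p(y\mid h,\xi)$.

A *policy* $\pi$ chooses each design from the history, possibly at random. A *plan* $\sigma$ is a policy for the steps that follow a given history. Spaces are Borel and policies are universally measurable. Dynamic programming with bounded rewards therefore applies, and nearly optimal plans can be selected measurably (Bertsekas and Shreve, 1978, Chapters 7–9).

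### 2.2 Sequential Bayesian Experimental Design

Write $\mathcal I(\xi\mid h)$ for the mutual information between $\theta$ and the next observation, given $h$ and $\xi$. With $\mathcal H$ denoting entropy, the total EIG of a policy is
$$I_T(\pi)=\mathcal H(\theta)-\mathcal H(\theta\mid h_T)=\mathbb E\sum_{t=1}^T\mathcal I(\xi_t\mid h_{t-1}).$$
The optimum and the *regret* are
$$I_T^\star=\sup_\pi I_T(\pi),\qquad R_T(\pi)=I_T^\star-I_T(\pi).$$
The competing policies may depend on $T$, and the regret is not divided by $T$.

The Fisher information of $h_T$ is
$$J_T^\pi(\theta)=\mathbb E_\theta\sum_{t=1}^Tj_\theta(h_{t-1},\xi_t),$$
where $j_\theta(h,\xi)$ is the Fisher matrix of $p_\theta(\cdot\mid h,\xi)$.

### 2.3 Look-Ahead Rules

Let $G_n(h,\sigma)$ be the EIG of the next $n$ steps under plan $\sigma$, given $h$. We compare three rules.

- **Receding horizon.** At every step, maximize $G_k$ and execute the first design. For $k=1$ this is the criterion of BAD-PODS.
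- **Block.** At times $0,k,2k,\dots$, maximize $G_k$ and follow the plan for $k$ steps.
- **Random horizon.** At every step, maximize $\mathbb E\,G_N$ and execute the first design. Here $N$ is geometric on $\{1,2,\dots\}$ with mean $k$, and the plan does not know $N$.

The last objective is the sum of future one-step EIGs, discounted by $1-1/k$.

## 3 Proposed Method and Guarantees

We first identify the optimum, then compare the three rules with it, and finally give an algorithm. The proofs are in the appendices.

### 3.1 Assumptions

**Assumption 3.1 (Strong mixing).** The density of $y_1$ given $(x_0,\theta,\xi_1)$ is positive and finite everywhere. There are $n_0\ge1$ and $\kappa>1$ such that, for all values of the arguments,
$$p_\theta(y_{1:n_0-1},x_{n_0}\mid x_0,\xi_{1:n_0})\le\kappa\,p_\theta(y_{1:n_0-1},x_{n_0}\mid x_0',\xi_{1:n_0}).$$

**Assumption 3.2 (Smoothness).** The set $\Theta$ is compact and convex with nonempty interior. The prior density is positive and Lipschitz on $\Theta$. The sets where $f$ and $g$ are positive do not depend on $\theta$. On these sets, $\log f$ and $\log g$ have continuous, uniformly bounded $\theta$-derivatives of orders one to three.

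**Assumption 3.3 (Identifiability).** Any two distinct parameter values can be tested against each other, with arbitrarily small error probabilities, by some policy in finite time. For every $\theta$ and $v\ne0$, $\sup_{T,\pi}v^\top J_T^\pi(\theta)v=\infty$.

The inequality in Assumption 3.1 holds whenever $f$ is bounded above and away from zero. Assumption 3.2 allows any observation model that does not involve $\theta$. The policies in Assumption 3.3 may depend on the values being compared.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\Theta$, the prior, $n_0$, $\kappa$, the derivative bounds, and two identifiability constants $k_0,c_0$ supplied by Lemma A.2.

### 3.2 Optimal Total EIG in SSMs

**Theorem 3.4.** *Under Assumptions 3.1–3.3, the limit*
$$D(\theta)=\lim_{T\to\infty}\ \sup_\pi\ \det\big(J_T^\pi(\theta)/T\big)$$
*exists and is positive and Lipschitz on $\Theta$. Put*
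$$K=\mathcal H(\theta)+\tfrac12\mathbb E\log D(\theta)-\tfrac d2\log(2\pi e).$$
*Then, for all $T\ge1$,*
$$\Big|I_T^\star-\tfrac d2\log T-K\Big|\le CT^{-1/12}.$$
*A block rule with growing block lengths, which does not depend on $T$, has $R_T\le CT^{-1/12}$.*

The supremum defining $D(\theta)$ is taken separately for each $\theta$. The experimenter therefore pays asymptotically nothing for not knowing in advance which policy suits the true parameter.

### 3.3 Failure of Receding Horizons

**Theorem 3.5.** *For every $d\ge2$ there is a model satisfying Assumptions 3.1–3.3 with the following properties. It has finitely many states and observations, and two designs that affect only $g$. For every $k\ge1$, the receding-horizon rule has a unique choice at each step, and its posterior for $(\theta_2,\dots,\theta_d)$ equals the prior at all times. Moreover,*
$$I_T\le\tfrac12\log T+C,\qquad R_T\ge\tfrac{d-1}2\log T-C.$$
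*Uniformly random designs have bounded regret in this model.*

The model does not depend on $k$, and its hidden state forgets the past completely in three steps. For $k\ge2$ the planner sees the informative experiment and intends to perform it, but always postpones it. Section 5.1 describes the model.

### 3.4 Near-Optimality of Random Horizons

The other two rules carry out what they plan. To allow inexact optimization, let $N=k$ in the block case and let $N$ be geometric in the random-horizon case. Define
$$\Delta_t=\sup_{\pi'}\mathbb E\,I_{t+N}(\pi')-I_t(\pi),$$
where $\pi'$ ranges over policies that agree with $\pi$ for the first $t$ steps. The expectation is over $N$. Call $\pi$ an *$\eta$-accurate* version of the rule if
$$\mathbb E\,I_{t+N}(\pi)-I_t(\pi)\ge(1-\eta)\Delta_t.\tag{1}$$
This is required at multiples of $k$ in the block case, and at all $t\ge0$ in the random-horizon case.

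When the maxima are attained, for example when $\Omega$ is finite, the exact rules satisfy (1) with $\eta=0$. For the block rule this is immediate. The random-horizon rule attains the maximum in a discounted Bellman equation at every step. Its rewards are bounded by Lemma A.4, so it is optimal for the discounted objective from every history.

**Theorem 3.6.** *(a) Under Assumptions 3.1–3.3, let $\pi$ be an $\eta$-accurate random-horizon rule with $k\ge2$, or an $\eta$-accurate block rule with $k\ge k_0$. If $\eta\le1/2$ and $T\ge Ck^8$, then*
$$R_T(\pi)\le C\Big(\frac1k+\eta+\frac{k^2}{T^{1/4}}\Big).$$

*(b) There is a family of finite models with $d=1$, satisfying Assumptions 3.1–3.3 with common constants, such that for each $k\ge2$ both exact rules have*
$$\liminf_{T\to\infty}R_T\ge\frac1{6k}$$
*in some member of the family.*

Part (a) requires no forced exploration. Its proof tracks the effective sample size
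$$z_t=\exp\big(2(I_t(\pi)-K)/d\big).\tag{2}$$
Whatever the shape of the current posterior, some continuation gains about $d(k-C)/(2z_t)$ nats or more. A rule satisfying (1) therefore raises $z_t$ by about $k-C$ every $k$ steps.

### 3.5 Overall Algorithm

A direct search over $k$-step plans takes time exponential in $k$. Forgetting allows the search tree to be replaced by a graph of short windows. Let $\Omega$ and $\mathcal Y$ be finite. For a sequence $w$ of design–observation pairs, let $[w]_m$ be its last $m$ pairs, or all of $w$ if it is shorter.

**Algorithm 1.** At each time $t=0,k,2k,\dots$:

1. With probability $1/k$, choose the next $k$ designs uniformly at random and skip steps 2–4.
2. For every $w$ of length at most $m$ and every $\xi$, compute from $h_t$ an estimate $\hat r(w,\xi)$ of $\mathcal I(\xi\mid h_tw)$ and a probability vector $\hat p(\cdot\mid w,\xi)$ estimating $p(\cdot\mid h_tw,\xi)$.
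3. Starting from $\hat V_0=0$, compute for $n=1,\dots,k$
$$\hat V_n(w)=\max_\xi\Big\{\hat r(w,\xi)+\sum_y\hat p(y\mid w,\xi)\,\hat V_{n-1}\big([w(\xi,y)]_m\big)\Big\}.$$
4. Follow the maximizing plan for $k$ steps, starting from the empty window.

**Theorem 3.7.** *Suppose that Assumptions 3.1–3.3 hold and that $\Omega$ and $\mathcal Y$ are finite. Let $\rho\in(0,1)$ be the forgetting rate of Lemma A.1, let $k\ge C$, and put $m=\lceil3\log k/\log(1/\rho)\rceil$. If all estimates in step 2 have relative error at most $k^{-3}$, then Algorithm 1 satisfies*
$$\limsup_{T\to\infty}R_T\le C/k.$$
*Each block uses $O\big(k(|\Omega||\mathcal Y|)^{m+1}\big)=k^{O(1)}$ estimates, arithmetic operations and stored numbers, with an exponent that depends on the model.*

The planning cost and the required accuracy do not change with $t$. The cost of producing the estimates is not included.

## 4 Related Work

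Paninski (2005) and Kujala (2016) developed the asymptotic theory of myopic information maximization without latent dynamics. Kujala's optimality results are almost-sure statements about the posterior. Our Lemma A.4 is his Lemma 3.1, and our bound (7) parallels his Lemma 2.1. For independent data and a fixed experiment, the expansion in Theorem 3.4 is that of Clarke and Barron (1994). Our upper bound localizes the entropic Cramér–Rao inequality of Efroimovich (1979). The passage from a trace to a determinant is familiar from sequential D-optimal design (Wynn, 1970).

For partially observed systems, Thorbergsson and Hooker (2018) maximize Fisher information by dynamic programming and use forgetting to truncate histories. The windows in Algorithm 1 follow their idea. Our guarantees concern the Bayesian total EIG, with the unknown parameter learned during the experiment. Foster et al. (2021) train policies for total EIG offline. Guo et al. (2026) and Arbelaiz et al. (2026) plan online with receding horizons.

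That a receding horizon can postpone rewards indefinitely is known in other settings. Lattimore and Hutter (2014) study it as time inconsistency. Müller and Grüne (2016) show that economic model predictive control can be suboptimal at arbitrarily long horizons when optimal operation is periodic. They propose multi-step execution, and Schwenkel et al. (2022) propose linear discounting. Discounted information gain was studied by Sun et al. (2011) and Orseau et al. (2013). Neither the postponement mechanism nor the two remedies are therefore new. What we add is inconsistency of EIG design at every depth in one mixing model, and sharp regret bounds for the remedies against the undiscounted optimum.

## 5 Examples

We give two exactly solvable sensor-selection problems. In both, the prior is uniform on $[-\frac12,\frac12]^d$ and the design selects sensor $\mathsf A$ or $\mathsf B$. The hidden state holds independent uniform signs in $\{\pm1\}$, which we call *keys*. A *sample* of $\theta_i$ is a sign with mean $\theta_i$.

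A sign whose mean is $\theta_i$ times a product of keys yields a sample if all these keys are known. Otherwise it is pure noise, because each key enters at most one such sign.

### 5.1 Postponed Measurement

**Setup.** At each time $t$ the system draws keys $u_t\in\{\pm1\}^d$ and $a_t^s,b_t^s$ for $s\in\{\mathsf A,\mathsf B\}$. The state holds the keys of times $t-2,t-1,t$. Initially $a_0^{\mathsf A}=a_{-1}^{\mathsf B}=a_0^{\mathsf B}=b_0^{\mathsf B}=1$, and the other keys are uniform. The reports are conditionally independent given the state.

- Sensor $\mathsf A$ reports $u_t$. Sensor $\mathsf B$ reports $d$ signs with means $\theta_iu_{t-1,i}$.
- The selected sensor $s$ also reports $a_t^s$ and $b_t^s$.
- With probability $\delta_s$ it reports a sign with mean $\theta_1a_{t-2}^sb_{t-1}^s$, and otherwise a blank. We take $\delta_{\mathsf A}=1/8$ and $\delta_{\mathsf B}=1/4$.

Using $\mathsf A$ and then $\mathsf B$ gives a *full sample*, meaning one sample of every coordinate. Using one sensor three times in a row may give a sample of $\theta_1$. Let $\alpha$ and $\beta$ denote a sample of $\theta_1$ received with probability $1/8$ and $1/4$, respectively.

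The useful known keys are summarized by five modes. Mode $\mathsf O$ is the start. In the others, the letter is the last sensor used, and the subscript is $2$ if repeating it can give a sample. The table lists the yield and the next mode.

| Mode | Use $\mathsf A$ | Use $\mathsf B$ |
|---|---|---|
| $\mathsf O$ | nothing, $\mathsf A_2$ | $\beta$, $\mathsf B_2$ |
| $\mathsf A_1$ | nothing, $\mathsf A_2$ | full sample, $\mathsf B_1$ |
| $\mathsf A_2$ | $\alpha$, $\mathsf A_2$ | full sample, $\mathsf B_1$ |
| $\mathsf B_1$ | nothing, $\mathsf A_1$ | nothing, $\mathsf B_2$ |
| $\mathsf B_2$ | nothing, $\mathsf A_1$ | $\beta$, $\mathsf B_2$ |

**Results.** An optimal plan collects as many full samples as fit into $k$ steps. This leaves one spare step in mode $\mathsf A_2$ when $k$ is even, and in mode $\mathsf B_2$ when $k$ is odd. The spare step is best spent immediately on repeating the current sensor. Replanning then creates a new spare step. The rule thus uses $\mathsf A$ forever for even $k$ and $\mathsf B$ forever for odd $k$ (Appendix E).

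### 5.2 Sensor Switching

**Setup.** Let $d=1$. The state holds keys $b_{t-1}^s,b_t^s$ for both sensors, with $b_0^{\mathsf A}=1$. Sensor $s$ reports $b_t^s$. With probability $\delta_s$ it also reports a sign with mean $\theta b_{t-1}^s$, and otherwise a blank. We fix $\delta_{\mathsf A}=1/2$ and let $\delta_{\mathsf B}$ range over $[1/2,3/4]$.

**Results.** Switching sensors wastes one step. If $\delta_{\mathsf B}=\frac12+\frac1{4k}$, a horizon of mean $k$ is too short to recover this cost. The block and random-horizon rules keep the slightly worse sensor forever, which gives Theorem 3.6(b) (Appendix F).

## 6 Conclusions

For strongly mixing, smooth and identifiable SSMs with a regular prior, we identified the optimal total EIG up to a vanishing error. No fixed receding horizon guarantees even consistency in this class. A geometric horizon of mean $k\ge2$ comes within $C/k$ nats of the optimum asymptotically.

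Three limitations remain. Strong mixing excludes typical Gaussian transitions on unbounded spaces, and we do not cover the benchmarks of Pérez-Vieites et al. (2025). We do not show that their particle estimators reach the accuracy required by Theorem 3.7. The exponents of $T$ in our error terms are not optimized.

## Impact Statement

This work is theoretical. It identifies a way in which automated experiments can keep collecting data while never learning some parameters, and it gives design rules that avoid this under the stated assumptions.

## A Regularity of the Predictive Model

Assumptions 3.1–3.3 hold in Appendices A–D. Write $hw$ for concatenation, $|w|$ for length, and $\ell_\theta=\log p_\theta$. Let $P_\theta^{h,\sigma}$ be the law of the pairs that follow $h$ under plan $\sigma$. Put $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The *affinity* of $P$ and $Q$ is $1-H^2(P,Q)/2$.

The law $P_\theta^{h,\sigma}$ is a product of predictive densities and of design kernels that do not involve $\theta$. Hence Fisher matrices and squared Hellinger distances between parameter values are linear under random mixing of plans.

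We use Assumption 3.1 in the following form.

**(M)** For fixed $\theta$ and $\sigma$, changing the law of the current state changes the joint law of all future pairs and of the state $n_0$ steps ahead by a factor of at most $\kappa$.

**Lemma A.1 (Forgetting).** *The first two $\theta$-derivatives of $\ell_\theta(y\mid h,\xi)$ are uniformly bounded. There is $\rho\in(0,1)$ such that, for $i=0,1,2$ and all arguments,*
$$\|\nabla^i\ell_\theta(y\mid hw,\xi)-\nabla^i\ell_\theta(y\mid h'w,\xi)\|\le C\rho^{|w|}.$$
*Consequently $j_\theta(h,\xi)$ is uniformly bounded and Lipschitz in $\theta$, and $\|j_\theta(hw,\xi)-j_\theta(h'w,\xi)\|\le C\rho^{|w|}$.*

*Proof.* The Hilbert distance between equivalent measures is the essential oscillation of the logarithm of their density ratio. Nonnegative kernels do not increase it. A kernel whose rows are within a factor $\kappa$ of each other has image diameter at most $2\log\kappa$, and contracts the distance by $(\kappa-1)/(\kappa+1)$ (Birkhoff, 1957; Atar and Zeitouni, 1997).

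Apply this to each group of $n_0$ filter updates along $w$, and use (M) when $|w|<n_0$. This proves the case $i=0$ with some rate $\rho_0\in(0,1)$.

For a $C^3$ function $u$ on $\Theta$, $0<\delta\le1$ and $i\le2$,
$$\|\nabla^iu\|_\infty\le C\delta^{-i}\big(\|u\|_\infty+\delta^3\|\nabla^3u\|_\infty\big).\tag{3}$$
Indeed, the quadratic Taylor polynomial at $\theta$ is bounded by $\|u\|_\infty+C\delta^3\|\nabla^3u\|_\infty$ on $\theta+\delta(\Theta-\theta)$. Rescaling and the equivalence of norms on quadratic polynomials give (3).

Let $\ell^{(n)}$ be the log-predictive density computed from only the last $n$ pairs of a history, and put $u_n=\ell^{(n+1)}-\ell^{(n)}$. Then $\|u_n\|_\infty\le C\rho_0^n$. Each $\ell^{(n)}$ is a difference of two terms $\log\int e^{S_\theta}$, where the complete-data log-likelihood $S_\theta$ has its first three derivatives bounded by $C(n+1)$. Thus $\|\nabla^3u_n\|_\infty\le C(n+1)^3$.

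Taking $\delta=\rho_0^{n/3}$ in (3) gives $\|\nabla^iu_n\|_\infty\le C(n+1)^3\rho_0^{n/3}$. The derivatives of $\ell^{(0)}$ are bounded. Summing over $n\ge0$ and over $n\ge|w|$ proves the two claims, with $\rho=\rho_0^{1/4}$. ∎

**Lemma A.2 (Uniform identifiability).** *There are $k_0\ge1$, $c_0>0$ and a $k_0$-step plan $\sigma_0$ such that, for all $h,\theta,\theta'$,*
$$H^2(P_\theta^{h,\sigma_0},P_{\theta'}^{h,\sigma_0})\ge c_0|\theta-\theta'|^2.$$

*Proof.* Consider the compact set of triples $(\theta,v,s)$ with $|v|=1$, $s\ge0$ and $\theta,\theta+sv\in\Theta$. For a plan of finite length, identify laws with their densities and put
$$\Gamma^{h,\sigma}(\theta,v,s)=\Big\|\int_0^1v^\top\nabla\sqrt{P^{h,\sigma}_{\theta+usv}}\,du\Big\|_{L^2}.$$
By Lemma A.1, this function is Lipschitz for each fixed $\sigma$, uniformly in $h$. We claim that every triple admits a plan with $\inf_h\Gamma^{h,\sigma}>0$.

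If $s>0$, then $s\Gamma$ is the Hellinger distance between the laws at $\theta$ and $\theta+sv$. Assumption 3.3 gives a plan whose affinity from the empty history is at most $1/(2\kappa)$. By (M), its affinity from any history is at most $1/2$.

If $s=0$, then $4\Gamma^2$ is the Fisher information in direction $v$ collected after $h$. By Lemma A.1 and (M), it is at least $\kappa^{-1}v^\top J_n^\sigma(\theta)v-C$ for an $n$-step plan. Assumption 3.3 makes this positive for some plan.

By compactness, finitely many plans suffice for all triples, with a common positive lower bound. Extend them to a common length, which cannot decrease Hellinger distances. Their uniform mixture is the required $\sigma_0$. ∎

For a positive semidefinite matrix $A$, define
$$V_n(h;\theta,A)=\sup_\sigma\mathbb E_\theta^{h,\sigma}\sum_{s=0}^{n-1}\operatorname{tr}\big(Aj_\theta(hw_s,\xi_{s+1})\big),$$
where $w_s$ consists of the first $s$ new pairs.

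**Lemma A.3 (Optimal Fisher rate).** *There is a function $\lambda(\theta,A)$, positively homogeneous in $A$, such that*
$$|V_n(h;\theta,A)-n\lambda(\theta,A)|\le C\operatorname{tr}A,\qquad c\operatorname{tr}A\le\lambda(\theta,A)\le C\operatorname{tr}A.\tag{4}$$
*It is Lipschitz in $\theta$ with constant $C\operatorname{tr}A$. The limit $D(\theta)$ exists, $\log D$ is bounded and Lipschitz, and*
$$d\,D(\theta)^{1/d}=\inf_{A\succ0,\ \det A=1}\lambda(\theta,A).\tag{5}$$

*Proof.* We first show that $V_n$ varies by at most $C\operatorname{tr}A$ across histories, by a convexity argument in the spirit of Platzman (1980).

Let $U_n(\nu)$ be the optimal expectation of $\sum_{s<n}\operatorname{tr}(Aj_\theta(w_s,\xi_{s+1}))$ when the system starts from the state law $\nu$. The reward is computed with the original initial law, so it does not depend on $\nu$. By Lemma A.1, $V_n(h)$ is within $C\operatorname{tr}A$ of $U_n$ evaluated at the filter given $h$. Put $\bar U_n=\sup_\nu U_n(\nu)$, which is nondecreasing in $n$.

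Let $n>n_0$, since smaller $n$ are trivial. Fix $\nu,\nu'$ and a plan. By (M), the law of $(w_{n_0},x_{n_0})$ from $\nu$ is a mixture of the law from $\nu'$, with weight $1/\kappa$, and a residual law. Under the residual law, given $w_{n_0}$, the system continues from some state law. Deleting $w_{n_0}$ from the later rewards changes their sum by at most $C\operatorname{tr}A$. Therefore
$$U_n(\nu)\le\kappa^{-1}U_n(\nu')+(1-\kappa^{-1})(\bar U_n+C\operatorname{tr}A).$$
Taking the supremum over $\nu$ gives $\bar U_n\le U_n(\nu')+C\operatorname{tr}A$.

The sequence $\sup_hV_n$ is subadditive and $\inf_hV_n$ is superadditive. Their difference is bounded, so Fekete's lemma gives a common rate $\lambda$ with $\inf_hV_n\le n\lambda\le\sup_hV_n$. Letting $\theta'\to\theta$ in Lemma A.2 gives $\inf_hV_{k_0}\ge4c_0\operatorname{tr}A$ at interior points, and everywhere by continuity. This proves (4).

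Next compare the recursions
$$V_n(h)=\sup_\xi\Big\{\operatorname{tr}(Aj_\theta(h,\xi))+\int p_\theta(y\mid h,\xi)\,V_{n-1}(h(\xi,y))\,dy\Big\}$$
at $\theta$ and $\theta'$. The transition laws differ by at most $C|\theta-\theta'|$ in total variation, and $V_{n-1}$ has oscillation at most $C\operatorname{tr}A$. Each step thus adds at most $C|\theta-\theta'|\operatorname{tr}A$ to the difference of the values. Dividing by $n$ gives the Lipschitz bound.

Finally, $d(\det J)^{1/d}=\inf\{\operatorname{tr}(AJ):A\succ0,\ \det A\ge1\}$ for $J\succeq0$. The set of such $A$ is convex, and the attainable matrices $J_T^\pi$ form a bounded convex set. The minimax theorem, applied to its closure, gives
$$\sup_\pi d\,(\det J_T^\pi)^{1/d}=\inf_{\det A=1}V_T(\varnothing;\theta,A).$$
By (4), $V_T=T\lambda\,(1+O(1/T))$ uniformly in $A$. This proves that $D$ exists and satisfies (5). By (4), the infimum in (5) may be restricted to $d\le\operatorname{tr}A\le C$. Hence $D$ is Lipschitz and bounded away from zero. ∎

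**Lemma A.4 (One-step EIG).** *Let $\theta$ have any law on $\Theta$, with mean $\bar\theta$ and covariance $\Sigma$. The mutual information between $\theta$ and $y\sim p_\theta(\cdot\mid h,\xi)$ differs from $\frac12\operatorname{tr}(\Sigma j_{\bar\theta}(h,\xi))$ by at most $C\,\mathbb E|\theta-\bar\theta|^3$.*

*Proof.* By Lemma A.1, the ratio $p_\theta/p_{\bar\theta}$ is bounded above and away from zero. Uniformly in $y$, it equals $1+(\theta-\bar\theta)^\top\nabla\ell_{\bar\theta}+O(|\theta-\bar\theta|^2)$. Thus
$$\mathrm{KL}(p_\theta\|p_{\bar\theta})=\tfrac12(\theta-\bar\theta)^\top j_{\bar\theta}(\theta-\bar\theta)+O(|\theta-\bar\theta|^3).$$
The mixture $\bar p=\mathbb E\,p_\theta$ satisfies $\bar p/p_{\bar\theta}=1+O(\operatorname{tr}\Sigma)$. So $\mathrm{KL}(\bar p\|p_{\bar\theta})\le C(\operatorname{tr}\Sigma)^2\le C\,\mathbb E|\theta-\bar\theta|^3$. The mutual information is $\mathbb E\,\mathrm{KL}(p_\theta\|p_{\bar\theta})-\mathrm{KL}(\bar p\|p_{\bar\theta})$. ∎

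## B Upper Bound on the Total EIG

**Proposition B.1.** *Every policy satisfies $I_T\le\frac d2\log T+K+CT^{-1/4}$ for $T\ge1$. In particular, $z_t\le C(1+t)$ for $t\ge0$.*

*Proof.* Since $I_1\le I_2$, we may take $T\ge2$. Put $r=T^{-1/3}$ and $\tilde\theta=\theta+r\zeta$. Here $\zeta$ is independent of the experiment and has density proportional to $(1-|\zeta|^2)_+^2$. Let $\tilde p$ be the density of $\tilde\theta$, and $q_u$ the density of $\theta$ given $\tilde\theta=u$. Since $\mathcal H(\theta\mid h_T)\ge\mathcal H(\theta\mid h_T,\tilde\theta)$, it suffices to bound the latter from below.

*Interior points.* Suppose that the ball of radius $r$ about $u$ lies in $\Theta$. Write $\mathcal J(q)=\int q\,\nabla\log q\,\nabla\log q^\top$. The function $\sqrt{q_u}$ is Lipschitz on $\mathbb R^d$, and $\operatorname{tr}\mathcal J(q_u)\le C/r^2$.

We use the inequality of Stam (1959) after a linear change of variables. For a compactly supported density $q$ with Lipschitz square root, and $A\succ0$ with $\det A=1$, it states that
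$$\mathcal H(q)\ge\frac d2\log\frac{2\pi e\,d}{\operatorname{tr}(A\mathcal J(q))}.$$
Apply it to the posterior given $(h_T,u)$. The likelihood score has mean zero given $\theta$. So the average of $\mathcal J$ over these posteriors is $\mathcal J(q_u)+\int q_uJ_T^\pi$.

By (5), choose $A$ with $\operatorname{tr}A\le C$ and $\lambda(u,A)\le d\,D(u)^{1/d}+r$. On the support of $q_u$, Lemma A.3 gives
$$\operatorname{tr}(AJ_T^\pi(\theta))\le T\big(d\,D(u)^{1/d}+Cr\big)+C.$$
Jensen's inequality and $1/(Tr^2)=r$ now yield
$$\mathcal H(\theta\mid h_T,\tilde\theta=u)\ge\frac d2\log\frac{2\pi e}T-\frac12\mathbb E[\log D(\theta)\mid\tilde\theta=u]-Cr.\tag{6}$$

*Boundary points.* The remaining values of $u$ lie within distance $r$ of $\partial\Theta$. This set has volume and probability at most $Cr$.

Under any prior, the total EIG is at most $C\log T$. To see this, take a $1/T$-net of $\Theta$ with at most $CT^d$ points. By Lemma A.1, every likelihood is at most $CT^d$ times the average likelihood over the net.

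Also $q_u\le Cr^{-d}/\tilde p(u)$. Hence $\mathcal H(\theta\mid h_T,\tilde\theta=u)\ge\log\tilde p(u)-C\log T$. Since $\tilde p\log\tilde p\ge-1/e$, the boundary contributes at least $-Cr\log T$.

Integrating (6) over the interior points and adding this contribution gives
$$\mathcal H(\theta\mid h_T)\ge\tfrac d2\log(2\pi e/T)-\tfrac12\mathbb E\log D(\theta)-Cr\log T.$$
Finally, $r\log T\le CT^{-1/4}$. ∎

## C Proofs of Theorems 3.4 and 3.6(a)

Let $N$ be geometric with mean $k\ge2$, or equal to $k\ge k_0$. In both cases $\operatorname{Var}N\le k^2$ and $\mathbb P(N\ge k_0)\ge2^{-k_0}$.

### C.1 Information Available to a Planner

**Lemma C.1.** *Fix a history $h$ and $\vartheta\in\Theta$. Let $\theta$ have a law $\nu$ on $\Theta$ that is supported within distance $r$ of $\vartheta$ and has covariance $\Sigma$. Generate the future from $P_\theta^{h,\sigma}$. For some plan $\sigma$, the information gained in $N$ steps, averaged over $N$, is at least*
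$$\tfrac12\lambda(\vartheta,\Sigma)\,(k-C-Ck^2r)_+.$$

*Proof.* After $s$ new pairs $w$, the likelihood relative to $\vartheta$ lies in $[e^{-Crs},e^{Crs}]$. The updated law thus dominates $e^{-Crs}\nu$, so its covariance satisfies $\Sigma_w\succeq e^{-Crs}\Sigma$. The law of $w$ dominates $e^{-Crs}P_\vartheta^{h,\sigma}$.

By Lemmas A.1 and A.4, the next step gains at least
$$\tfrac12\operatorname{tr}(\Sigma_wj_\vartheta(hw,\xi))-Cr\operatorname{tr}\Sigma_w.$$
We have $\mathbb E\operatorname{tr}\Sigma_w\le\operatorname{tr}\Sigma$ and $e^{-x}\ge1-x$. The first $n$ steps therefore gain at least
$$\tfrac12\mathbb E_\vartheta^{h,\sigma}\sum_{s<n}\operatorname{tr}\big(\Sigma j_\vartheta(hw_s,\xi_{s+1})\big)-Crn^2\operatorname{tr}\Sigma.$$

Choose $L$ with $\mathbb E\min(N,L)\ge k-1$, and a plan within $\operatorname{tr}\Sigma$ of attaining $V_L(h;\vartheta,\Sigma)$. For each $n\le L$, its last $L-n$ steps earn at most $\sup_{h'}V_{L-n}(h')$. By (4), its first $n$ steps earn at least $n\lambda(\vartheta,\Sigma)-C\operatorname{tr}\Sigma$.

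Take $n=\min(N,L)$, average, and use $\operatorname{tr}\Sigma\le C\lambda(\vartheta,\Sigma)$. The positive part is valid because information is nonnegative. ∎

The next lemma applies to the posterior produced by an arbitrary policy. Put $v_t=\mathbb E\operatorname{tr}\operatorname{Cov}(\theta\mid h_t)$, and recall $z_t$ from (2).

**Lemma C.2.** *For every policy and every $t\ge0$,*
$$\Delta_t\ge c\,v_t,\qquad v_t\ge c/z_t,\tag{7}$$
$$\frac{2z_t}d\,\Delta_t\ge k-C-Ck^2z_t^{-1/4}.\tag{8}$$

*Proof.* Write $z=z_t$. By the definition of $K$,
$$-\tfrac d2\log z=\mathcal H(\theta\mid h_t)+\tfrac12\mathbb E\log D(\theta)-\tfrac d2\log(2\pi e).\tag{9}$$
The Gaussian maximum-entropy bound gives $\mathcal H(\theta\mid h_t)\le\frac d2\log(2\pi e\,v_t/d)$. Hence $v_t\ge c/z$.

Continue with the plan $\sigma_0$ of Lemma A.2. Given $h_t$, let $\theta,\theta'$ be independent posterior draws, and let $\bar P$ be the posterior mixture of the laws $P_\theta=P_\theta^{h_t,\sigma_0}$. Then
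$$G_{k_0}(h_t,\sigma_0)\ge\mathbb E\,H^2(P_\theta,\bar P)\ge\tfrac14\mathbb E\,H^2(P_\theta,P_{\theta'})\ge\tfrac{c_0}2\operatorname{tr}\operatorname{Cov}(\theta\mid h_t).$$
Averaging and using $\mathbb P(N\ge k_0)\ge2^{-k_0}$ proves (7).

For (8), we may assume that $z\ge1$ and $2z\Delta_t/d\le k$, since it is trivial otherwise. Then (7) gives $v_t\le Ck/z$. Put $r=z^{-1/4}$ and $\vartheta=\mathbb E[\theta\mid h_t]$. Let $E$ be the event $\{|\theta-\vartheta|\le r\}$. By Markov's inequality,
$$\varepsilon:=\mathbb P(E^c)\le Ckr^2.$$

On $E$, define $\Sigma=\operatorname{Cov}(\theta\mid h_t,E)$ and $X=\frac1d\log(D(\vartheta)\det\Sigma)$. Conditioning on the indicator of $E$ lowers entropy by at most the binary entropy of $\varepsilon$, which is at most $2\sqrt\varepsilon$. Therefore
$$\mathcal H(\theta\mid h_t)\le2\sqrt\varepsilon+\tfrac12\mathbb E[\mathbf 1_E\log\det(2\pi e\Sigma)]+\varepsilon\log\operatorname{vol}\Theta.$$
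Since $\log D$ is bounded and Lipschitz, (9) gives
$$\mathbb E[\mathbf 1_EX]\ge-\log z-C(r+\sqrt\varepsilon).$$
Using $ze^X\ge1+X+\log z$ and $\log z=4\log(1/r)$, we obtain
$$z\,\mathbb E[\mathbf 1_Ee^X]\ge1-\varepsilon\log z-C(r+\sqrt\varepsilon)\ge1-Ckr.\tag{10}$$

Given $h_t$, use the plan of Lemma C.1 for the posterior conditioned on $E$. This plan is determined by $h_t$. Mutual information is concave in the law of $\theta$. So the gain under the full posterior is at least $\mathbb P(E\mid h_t)$ times the gain under the conditioned one.

By (5) and homogeneity, $\lambda(\vartheta,\Sigma)\ge de^X$. Thus
$$\Delta_t\ge\tfrac d2\,(k-C-Ck^2r)_+\,\mathbb E[\mathbf 1_Ee^X].$$
Together with (10), this proves (8). ∎

### C.2 Proof of Theorem 3.6(a)

Write $I_t=I_t(\pi)$, a deterministic nondecreasing sequence. Put $\omega_t=2z_t\Delta_t/d$. Lemma C.2 gives constants $c_1\in(0,1]$ and $C_1$ with
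$$\omega_t\ge\max\{c_1,\ k-C_1-C_1k^2z_t^{-1/4}\}.$$
Let $\bar k=\max\{c_1,k-C_1\}$. For $a\in\mathbb R$, define
$$\psi(a)=z+\frac{4C_1k^2}{3c_1}z^{3/4},\qquad z=e^{2(a-K)/d}.$$
This function is convex and increasing in $a$. Its second term cancels the error in (8):
$$\psi'(I_t)\Delta_t=\omega_t\Big(1+\frac{C_1k^2}{c_1}z_t^{-1/4}\Big)\ge\omega_t+C_1k^2z_t^{-1/4}\ge\bar k.$$
At every $t$ where (1) holds, convexity therefore gives
$$\mathbb E\,\psi(I_{t+N})\ge\psi(I_t)+(1-\eta)\bar k.\tag{11}$$

Let $S$ be a sum of $M=\lfloor(T-T^{3/4})/k\rfloor$ independent copies of $N$. Applying (11) at the successive partial sums gives $\mathbb E\,\psi(I_S)\ge(1-\eta)\bar kM$. Proposition B.1 gives $\mathbb E\,z_S^{3/4}\le CT^{3/4}$. Hence
$$\mathbb E\,z_S\ge(1-\eta)\bar kM-Ck^2T^{3/4}.$$

On $\{S>T\}$ we have $S-\mathbb ES\ge T^{3/4}$, and so $1+S\le3T^{-1/2}(S-\mathbb ES)^2$. Since $\operatorname{Var}S\le kT$, monotonicity and Proposition B.1 give $\mathbb E\,z_S\le z_T+Ck\sqrt T$. Combining the two bounds,
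$$\frac{z_T}T\ge(1-\eta)\frac{\bar k}k-Ck^2T^{-1/4}.\tag{12}$$

We have $\bar k/k\ge c_1/(c_1+C_1)$ and $1-\bar k/k\le C_1/k$. For $T\ge Ck^8$, the right side of (12) is thus bounded away from zero and is within $C(1/k+\eta+k^2T^{-1/4})$ of one. By Proposition B.1,
$$R_T\le\tfrac d2\log(T/z_T)+CT^{-1/4},$$
which proves the claim. ∎

In the block case, if (1) fails at finitely many times, then (12) changes by only $o(1)$ as $T\to\infty$, because $\psi(I_t)$ never decreases. The bound $\limsup_TR_T\le C(1/k+\eta)$ then still holds.

### C.3 Proof of Theorem 3.4

Lemma A.3 gives the claims about $D$, and Proposition B.1 gives the upper bound on $I_T^\star$.

For the lower bound, use blocks of lengths $k_i=k_0+\lceil i^{1/11}\rceil$. In block $i$, choose a continuation satisfying (1) with $N=k_i$ and $\eta=1/k_i$. One exists by the definition of $\Delta_t$.

By time $T$, the number of completed blocks is $M\le CT^{11/12}$, and $k_{M+1}\le CT^{1/12}$. Define $\psi$ with $k=k_{M+1}$. Enlarging the coefficient of $z^{3/4}$ preserves (11), so block $i\le M$ raises $\psi$ by at least $k_i-C$. Summing gives
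$$z_T+CT^{1/6}T^{3/4}\ge T-k_{M+1}-CM.$$
Thus $z_T\ge T-CT^{11/12}$, and $I_T\ge\frac d2\log T+K-CT^{-1/12}$ for large $T$. Enlarging $C$ covers all $T\ge1$. ∎

## D Proof of Theorem 3.7

The operation count follows from step 3. By the last paragraph of Appendix C.2, it suffices to verify (1) with $\eta=C/k$ at all large multiples $t$ of $k$. Constants in $O_k(\cdot)$ and $c_k$ may depend on $k$ and on the model, but not on $t$.

**Error of the window approximation.** Let $\vartheta$ and $\Sigma$ be the posterior mean and covariance at $h=h_t$. Put $\tau=\mathbb E[|\theta-\vartheta|^3\mid h]$, so that $(\operatorname{tr}\Sigma)^{3/2}\le\tau$.

For $|w|\le k$, the posterior at $hw$ has density $1+O_k(|\theta-\vartheta|+\sqrt{\operatorname{tr}\Sigma})$ relative to the posterior at $h$. Its mean is therefore $\vartheta+O_k(\operatorname{tr}\Sigma)$, its covariance is $\Sigma+O_k(\tau)$, and its third absolute central moment is $O_k(\tau)$. Lemmas A.1 and A.4 give
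$$\mathcal I(\xi\mid hw)=\tfrac12\operatorname{tr}(\Sigma j_\vartheta(hw,\xi))+O_k(\tau),$$
$$p(y\mid hw,\xi)=p_\vartheta(y\mid hw,\xi)\big(1+O_k(\sqrt{\operatorname{tr}\Sigma})\big).$$

Apply these formulas to $w$ and $[w]_m$. Using Lemma A.1, $\rho^m\le k^{-3}$ and the assumed accuracy, we find:

- The true reward $\mathcal I(\xi\mid hw)$ and its surrogate $\hat r([w]_m,\xi)$ are both at most $C\operatorname{tr}\Sigma+O_k(\tau)$.
- They differ by at most $Ck^{-3}\operatorname{tr}\Sigma+O_k(\tau)$.
- The true and surrogate observation laws differ in total variation by at most $Ck^{-3}+O_k(\sqrt{\operatorname{tr}\Sigma})$.

Total variation errors add over steps. For every $k$-step plan, the true and surrogate values thus differ by at most $Ck^{-1}\operatorname{tr}\Sigma+O_k(\tau)$. Step 3 maximizes the surrogate value over all plans. Allowing for step 1,
$$I_{t+k}-I_t\ge(1-1/k)\big(\Delta_t-Cv_t/k-O_k(\mathbb E\tau)\big).$$
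By (7) and Proposition B.1, $\Delta_t\ge cv_t$ and $\Delta_t\ge c/(1+t)$. It remains to show that $\mathbb E\tau=o(1/t)$.

**Posterior tails.** Uniform designs give each sequence of $k_0$ designs the weight $|\Omega|^{-k_0}$, whereas $\sigma_0$ gives it weight at most one. By step 1 and Lemma A.2, each block has squared Hellinger distance at least $k^{-1}|\Omega|^{-k_0}c_0|\theta-\theta'|^2$, whatever the past. Integrating out the blocks from last to first, the laws of $h_t$ under $\theta$ and $\theta'$ have affinity at most $\exp(-c_kt|\theta-\theta'|^2)$.

Every ball of radius $1/t$ centered in $\Theta$ has prior mass at least $ct^{-d}$. By Lemma A.1, the marginal likelihood satisfies $\bar P\ge ct^{-d}P_\theta$ for every $\theta$.

Let $\theta'$ be an independent posterior draw. Relative to the product of the priors, $(\theta,\theta')$ has density
$$\int\frac{P_\theta P_{\theta'}}{\bar P}\le Ct^d\int\sqrt{P_\theta P_{\theta'}}\le Ct^de^{-c_kt|\theta-\theta'|^2}.$$
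Using Jensen's inequality and splitting at $|\theta-\theta'|=t^{-2/5}$,
$$\mathbb E\tau\le\mathbb E|\theta-\theta'|^3\le t^{-6/5}+Ct^de^{-c_kt^{1/5}}=o(1/t).\qquad∎$$

## E Postponed Measurement: Proof of Theorem 3.5

**Assumptions.** In the model of Section 5.1, every report has positive probability from every previous state. The density of $(y_1,y_2,x_3)$ depends on $x_0$ only through at most $2(d+1)$ factors in $[1/4,3/4]$. Assumption 3.1 thus holds with $n_0=3$. Assumption 3.2 is immediate. Alternating the sensors gives $\lfloor T/2\rfloor$ full samples, which implies Assumption 3.3.

**Comparing yields.** Every posterior is a product of nondegenerate laws. For such a law, let $F_i(n)$ be the information about $\theta_i$ in $n$ samples. It is strictly increasing. It is also concave: its increment is the entropy of a new sample given the earlier ones, minus a constant, and conditioning reduces entropy.

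Suppose a fixed design sequence gives $n$ full samples and a random number $Q$ of further samples of $\theta_1$. Its EIG is
$$\mathbb E\,F_1(n+Q)+\sum_{i\ge2}F_i(n).$$
Write such yields as $n$, $n+\alpha$, $n+\beta+\beta$, and so on, with repeated symbols denoting independent trials. For every posterior, their values satisfy
$$n<n+\alpha<n+\beta,\qquad n+\alpha+\alpha<n+\beta+\beta<n+1.\tag{13}$$
The last inequality follows from $\mathbb EQ=1/2$ and the concavity bound $\mathbb E\,F_1(n+Q)\le F_1(n)+\mathbb EQ\,(F_1(n+1)-F_1(n))$. The others follow from monotonicity.

**Backward induction.** We claim that, for each mode and number of remaining steps, one fixed design sequence is optimal among all adaptive plans for every posterior.

The claim is trivial for zero steps. Suppose it holds for one step fewer. The next mode is determined by the design. By the chain rule, the best value after a given first design is the value of its immediate yield combined with the optimal yield from the next mode.

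The mode table then gives the following yields. A bracketed $\alpha$ is absent when $n=0$.

| Mode | $2n\ge2$ steps, first $\mathsf A$ | $2n\ge2$ steps, first $\mathsf B$ | $2n+1$ steps, first $\mathsf A$ | $2n+1$ steps, first $\mathsf B$ |
|---|---|---|---|---|
| $\mathsf O$ | $\boxed{n}$ | $n-1+\beta+\beta$ | $n+[\alpha]$ | $\boxed{n+\beta}$ |
| $\mathsf A_1$ | $\boxed{n}$ | $\boxed{n}$ | $n+[\alpha]$ | $\boxed{n+1}$ |
| $\mathsf A_2$ | $\boxed{n+\alpha}$ | $n$ | $n+\alpha+[\alpha]$ | $\boxed{n+1}$ |
| $\mathsf B_1$ | $\boxed{n}$ | $n-1+\beta$ | $\boxed{n}$ | $\boxed{n}$ |
| $\mathsf B_2$ | $\boxed{n}$ | $n-1+\beta+\beta$ | $n$ | $\boxed{n+\beta}$ |

Each entry is computed from a boxed entry for one step fewer. By (13) and monotonicity, the boxed entries are optimal for every posterior and the others are strictly worse. This completes the induction.

**Conclusion.** For even $k$, sensor $\mathsf A$ is the unique choice in modes $\mathsf O$ and $\mathsf A_2$, and it leads to $\mathsf A_2$. For odd $k$, sensor $\mathsf B$ is the unique choice in modes $\mathsf O$ and $\mathsf B_2$, and it leads to $\mathsf B_2$. No full sample is ever collected, so the posterior of $(\theta_2,\dots,\theta_d)$ never changes.

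Let $F$ denote $F_i$ under the prior. Theorem 3.4, applied to independent samples with a single design, gives
$$F(n)=\tfrac12\log n+\text{const}+o(1).\tag{14}$$
Hence $I_T\le F(T)\le\frac12\log T+C$. The regret bound follows from Theorem 3.4.

Under uniformly random designs, each disjoint pair of steps gives a full sample with probability $1/4$. Their total EIG is at least $d\,\mathbb E\,F(\mathrm{Bin}(\lfloor T/2\rfloor,1/4))\ge\frac d2\log T-C$, so their regret is bounded. ∎

## F Sensor Switching: Proof of Theorem 3.6(b)

The models of Section 5.2 satisfy Assumption 3.1 with $n_0=2$ and $\kappa=3$, and Assumption 3.2 with common bounds. From any history, using $\mathsf A$ twice gives a sample at the second step with probability $1/2$. Thus Assumption 3.3 holds, and Lemma A.2 holds with $k_0=2$ and a common $c_0$.

Take $\delta_{\mathsf B}=\frac12+\frac1{4k}$. The initial key makes $\mathsf A$ the current sensor at time zero. Let $N$ be a constant in $\{1,\dots,k\}$, or geometric with mean $k$. Let $F_1$ be as in Appendix E, for an arbitrary posterior. We compare keeping the current sensor throughout with switching now and then keeping the new one.

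From $\mathsf B$, keeping is better by monotonicity. From $\mathsf A$, let $X\sim\mathrm{Bin}(N-1,1/2)$ and put
$$\phi(N)=\mathbb E[F_1(X+1)-F_1(X)\mid N].$$
This function is positive and nonincreasing. Keeping $\mathsf A$ has value $\mathbb E\,F_1(X)+\frac12\mathbb E\,\phi(N)$.

Switching gives $\mathrm{Bin}(N-1,\delta_{\mathsf B})$ samples. This count is obtained from $X$ by turning each failure into a success with probability $1/(2k)$. By concavity, its value exceeds $\mathbb E\,F_1(X)$ by at most
$$\frac{\mathbb E[(N-1)\phi(N)]}{2k}\le\frac{k-1}{2k}\,\mathbb E\,\phi(N)<\frac12\mathbb E\,\phi(N).$$
The first inequality holds because an increasing and a nonincreasing function of $N$ have nonpositive covariance.

The policy that never switches therefore satisfies the Bellman equations, with a unique maximizer. It is optimal by backward induction for fixed horizons, and by uniqueness of the bounded solution for the geometric horizon. Both exact rules thus use $\mathsf A$ forever.

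Comparing with the policy that always uses $\mathsf B$, and applying (14),
$$R_T\ge\mathbb E\,F(\mathrm{Bin}(T-1,\delta_{\mathsf B}))-\mathbb E\,F(\mathrm{Bin}(T,\tfrac12))\longrightarrow\frac12\log\Big(1+\frac1{2k}\Big)\ge\frac1{6k}.\qquad∎$$
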